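# The complexity of density estimation for elliptic McKean–Vlasov SDEs with Hölder kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the cost of computing the density of a McKean–Vlasov SDE on $\mathbb R^d$ from point values of its data. The dimension is fixed, the noise is uniformly elliptic, and the initial density is of class $C^r$ with exponential tails. The kernels are bounded, with Hölder smoothness $r>0$ in the state variable and $s>0$ in the interaction variable. Point values of the density and expectations of $C^r$ payoffs have complexity $\varepsilon^{-2/(1+2g)+o(1)}$, where $g=rs/(d(r+s))$. For the whole density, measured in $L^p$ or in a dual Hölder norm, we find the exact exponent, which has three regimes. In $L^p$ it is smaller than the Monte Carlo exponent $2$ precisely when $r>d/2$, or $r>d/2-1$ if the noise is additive. For convolution kernels all these problems have complexity $\varepsilon^{-2d/(d+2r)+o(1)}$. The upper bounds count every operation in the real number model, and the lower bounds hold for every randomised algorithm.

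## 1 Introduction

McKean–Vlasov SDEs [21] describe a typical particle in a large, weakly interacting population. Fix $T>0$ and a $d$-dimensional Brownian motion $W$, and consider

$$dX_t=b[\mu_t](X_t)\,dt+\sigma[\mu_t](X_t)\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t),\tag{1.1}$$

where $k[\nu](x)=\int k(x,y)\,\nu(dy)$ for a kernel $k$. We also write $\mu_t$ for the density, which solves a nonlinear Fokker–Planck equation.

The classical way to compute $\mu_T$ is to smooth the empirical measure of $N$ interacting particles [9, 3]. With the law in the drift only, Hoffmann and Liu [17] obtain the pointwise error $N^{-m/(2m+d)}+\Delta t$ for a $C^m$ density. Belomestny and Schoenmakers [6] reduced the cost of the interaction by projecting the kernels on finitely many basis functions. Belomestny, Szpruch and Tan [7] combined this projection with the iterative multilevel method of [25]. They reach root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2}|\log\varepsilon|^4)$ for expectations and $O(\varepsilon^{-2}|\log\varepsilon|^5)$ for the density. These bounds require exponential decay of the basis coefficients of $\mu_t$, and cheap access to the projected kernels.

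For Lipschitz kernels, multilevel Picard methods cost $\varepsilon^{-2-\delta}$ with additive noise [19] and $\varepsilon^{-4-\delta}$ in general [22]. Bouillon and Samaey [10] obtain $\varepsilon^{-2-\delta}$ when the law enters through finitely many expectations. Faster rates have been studied for cubature with smooth scalar interactions [11], and for quasi-Monte Carlo on a fixed time grid [8].

These works leave open how the true cost of the density depends on the smoothness of the kernels. We answer this under the three assumptions of Section 2:

- the kernels are bounded, of class $C^r$ in $x$ and $C^s$ in $y$;
- the noise is uniformly elliptic;
- the initial density is of class $C^r$ with exponential tails.

Put

$$g=\frac{rs}{d(r+s)},\qquad \rho(\kappa)=\min\Big\{\frac12+g,\ \ \frac12+\frac{s\,(r+\kappa-d/2)}{d(r+s)},\ \ \frac{r+\kappa}{d}\Big\}.\tag{1.2}$$

The minimum is attained by the first term for $\kappa\ge d/2$, by the third for $\kappa\le d/2-r$, and by the second in between. Theorem 7 gives the best error attainable with $n$ operations, up to a factor $n^{o(1)}$:

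- $n^{-1/2-g}$ for a point value of the density or the expectation of a $C^r$ payoff;
- $n^{-\rho(0)}$ for the density in $L^p$, and $n^{-\rho(\kappa)}$ against $C^\kappa$ test functions;
- $n^{-\rho(1)}$ and $n^{-\rho(\kappa+1)}$, respectively, if the noise is additive;
- $n^{-1/2-r/d}$ for all these problems if the kernels depend only on $x-y$.

Thus any positive smoothness breaks the $\varepsilon^{-2}$ barrier for expectations. For the whole density, smoothness in the state variable alone decides whether the barrier can be broken. The constants depend on $d$, so these are results for fixed dimension, unlike those of [19, 22].

We sketch the method. The algorithm maintains a piecewise polynomial approximation of the density and of its flux, linked exactly by the linear conservation law. The error of this *reference* solves a cubic fixed point equation. We construct a one-sample version of that equation which is a contraction for every realisation, with an arbitrarily small constant. A ternary tree with only $O(n^\delta)$ vertices then produces a random function that is small, is of class $C^r$, and is almost unbiased for the error. Averaging these functions improves the reference, and we iterate. A final multilevel projection gives the density.

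Several ingredients have classical origins. Sampling the residual of an interpolant, and the random sign method for lower bounds, are due to Bakhvalov [4]. Iterated control variates appear in [15, 14], probabilistic parametrix formulas in [5], and branching representations of nonlinear equations in [20].

The closest complexity results concern linear equations or integration. Petras and Ritter [23] treat linear parabolic equations with variable drift at a single point. Heinrich and Sindambiwe [16] treat parametric integration, and our last step adapts their multilevel method. For $r=s$, $\rho(0)$ is their exponent. So solving the nonlinear equation in the uniform norm has the same cost exponent as computing the single field $k[\nu]$ for a known smooth $\nu$.

## 2 Projected coefficients and reference solutions

**Notation.** For $\gamma=m+\alpha$ with $m\in\mathbb N_0$ and $\alpha\in(0,1]$, let $\|f\|_\gamma$ be the $C^{m,\alpha}$ norm. Let $\|f\|_0$ be the supremum norm, and put

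$$\|f\|_{\gamma,c}=\sup_x e^{c|x|_1}\|f\|_{C^\gamma(B(x,1))}\asymp\max_{v\in\{-c,c\}^d}\|e^{v\cdot x}f\|_\gamma .$$

We freely use the interpolation, product and composition inequalities for Hölder norms [18, Appendix A]. Constants in $\lesssim$ depend only on $d,r,s,L,T$ and on fixed auxiliary parameters.

We write $k=(b,\sigma)$ and make the following assumptions.

- **(Ker-Reg)** $\sup_y\|k(\cdot,y)\|_r\le L$ and $\sup_x\|k(x,\cdot)\|_s\le L$.
- **(Ell)** $\sigma[\nu](x)\,\sigma[\nu](x)^\top\ge L^{-1}I$ for all $x$ and all probability measures $\nu$.
- **($\mu_0$-Reg)** $\mu_0$ has a density with $\|\mu_0\|_{r,2}\le L$.

Let $\mathcal K_0$ be the class of all such data. Let $\mathcal K_1$ be the subclass with $\sigma\equiv I$, and $\mathcal K_{\rm conv}$ the subclass with $s=r$ and $k(x,y)=k(x-y)$. Put $\beta=\min(r,s,1)$.

### 2.1 Regularity analysis

We allow an additional independent noise $\sqrt{2\eta}\,dW'$ in (1.1), with $0\le\eta\le L$. The triple $(b,\sigma,\eta)$ is *admissible* if, possibly after enlarging $L$, it satisfies (Ker-Reg) and $2\eta I+\sigma[\nu]\sigma[\nu]^\top\ge L^{-1}I$.

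For a pair $G=(G',G'')$ consisting of a matrix field and a vector field, set

$$\mathcal DG=\sum_{i,j}\partial_i\partial_jG'_{ij}-\sum_i\partial_iG''_i .$$

A matrix $M$ is identified with the pair $(M,0)$. For $S^i=(b^i,\sigma^i)$ let $\mathcal C(S^1,S^2)=(\eta I+\frac12\sigma^1(\sigma^2)^\top,\ b^1)$. The Fokker–Planck equation becomes

$$\partial_t\mu=\mathcal DF,\qquad F=C\mu,\qquad C=(A,B)=\mathcal C(k[\mu],k[\mu]).\tag{2.1}$$

Evolution equations are understood in the weak, time-integrated sense.

Let $\Gamma_M$ be the density of $N(0,2M)$, and let $H_{M,\ell}=(\nabla^2\Gamma_M,\ell\nabla\Gamma_M)$. Note that $\int H_{M,\ell}=0$. Suppose that $e$ and $G$ are bounded and that $\partial_te=\mathcal DG$. Fix $t$, $z$, a positive definite $M$ and $\tau_0>0$, and write $\ell=\sqrt{\tau+\tau_0}$. Testing the equation at time $t-\tau$ against $\ell^{-d}\Gamma_M((\cdot-z)/\ell)$ gives

$$\begin{aligned}\int\Gamma_M(y)\,e_t(z+\sqrt{\tau_0}\,y)\,dy={}&\int\Gamma_M(y)\,e_0(z+\sqrt{t+\tau_0}\,y)\,dy\\&+\int_0^t\!\!\int H_{M,\ell}(y)\cdot(G-Me)_{t-\tau}(z+\ell y)\,dy\,\frac{d\tau}{\ell^2}.\end{aligned}\tag{2.2}$$

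**Lemma 1.** *Let $C=(A,B)$, with $A$ symmetric and uniformly elliptic, $\|C_t\|_r\lesssim1$ and $\|A_t-A_{t'}\|_0\lesssim|t-t'|^{\beta/2}$. Let $0\le\gamma<\gamma'\le r$ and $2\alpha=\min(\beta,\gamma')(1-\gamma/\gamma')$. Suppose that $\partial_te=\mathcal D(Ce+G)$, that each $e_t$ is continuous, and that $\sup_t(\|e_t\|_{0,2}+\|G_t\|_{\gamma',2})<\infty$. Then*

$$\|e_t\|_{\gamma,2}\lesssim\|e_0\|_{\gamma,2}+\int_0^t\tau^{\alpha-1}\|G_{t-\tau}\|_{\gamma',2}\,d\tau .$$

*Proof.* Use (2.2) with flux $Ce+G$ and $M=A_t(z)$. Since $H$ has integral zero, we may subtract $G_{t-\tau}(z)$ from $G_{t-\tau}(z+\ell y)$. Interpolation gives

$$\|A_{t-\tau}(\cdot+\ell y)-A_t\|_\gamma\lesssim\ell^{2\alpha}(1+|y|),\qquad \|G_{t-\tau}(\cdot+\ell y)-G_{t-\tau}\|_{\gamma,2}\lesssim\ell^{2\alpha}e^{c|y|}\|G_{t-\tau}\|_{\gamma',2}.$$

The $C^\gamma$ norms in $z$ of $\Gamma_{A_t(z)}(y)$ and of its first two $y$-derivatives have Gaussian decay in $y$. The term containing $B$ carries a factor $\ell$.

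We can therefore let $\tau_0\to0$ and obtain $e=e^\circ+\mathcal Ve$. Here $e^\circ$ collects the terms with $e_0$ and $G$, and satisfies the asserted bound. The linear operator $\mathcal V$ satisfies

$$\|(\mathcal Vf)_t\|_{\gamma,2}\lesssim\int_0^t\tau^{\alpha-1}\|f_{t-\tau}\|_{\gamma,2}\,d\tau,$$

and also the same estimate with $0$ in place of $\gamma$. The latter shows that $e=\sum_m\mathcal V^me^\circ$. The former bounds this series, because the resolvent of the kernel $c\tau^{\alpha-1}$ is $O(\tau^{\alpha-1})$ on $(0,T]$. ∎

**Proposition 2.** *Assume ($\mu_0$-Reg). For an admissible triple, the SDE has a weak solution and its marginal flow is unique. Moreover:*

*(a) For every $\gamma<r$,*

$$\|\mu_t\|_{\gamma,2}+\|F_t\|_{\gamma,2}+\|C_t\|_r\lesssim1,\qquad \|C_t-C_{t'}\|_0\lesssim|t-t'|^{\beta/2},$$

*and $\|\mu_t-\mu_0\|_{0,2}+\|F_t-F_0\|_{0,2}\lesssim t^{\beta/2}$.*

*(b) Suppose that the triple is a polynomial of degree at most two in $\zeta$, and is admissible for all $\zeta$ in a fixed compact interval. Then $\|\partial_\zeta^m\mu_t\|_{0,2}+\|\partial_\zeta^mF_t\|_{0,2}\lesssim1$ for every $m$.*

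*(c) $\|\partial_t^m\mu_t\|_{0,2}+\|\partial_t^mF_t\|_{0,2}\lesssim t^{-m}$ for every $m$.*

*(d) For convolution kernels, $\|\mu_T\|_{m,2}\lesssim1$ for every $m$.*

*Proof.* The coefficients are bounded and jointly continuous in the state and the law, so a weak solution exists [13]. For any solution, $\|C_t\|_r\lesssim1$ and

$$\|C_t-C_{t'}\|_0\lesssim\mathbb E|X_t-X_{t'}|^{\min(s,1)}\lesssim|t-t'|^{\beta/2}.$$

A uniformly elliptic diffusion with bounded Hölder coefficients has a continuous transition density with a Gaussian upper bound [12, Ch. 1]. Hence $\mu_t$ is continuous and $\|\mu_t\|_{0,2}\lesssim1$.

Lemma 1 with $G=0$ now bounds $\|\mu_t\|_{\gamma,2}$. In its proof take $\gamma=0$ and $\gamma'=r$. Then both $e^\circ_t-\mu_0$ and $(\mathcal V\mu)_t$ are $O(t^{\beta/2})$ in $\|\cdot\|_{0,2}$, which proves (a).

The difference $e=\mu-\tilde\mu$ of two flows satisfies Lemma 1 with $G=(C-\tilde C)\tilde\mu$, and $\|G_t\|_{r/2,2}\lesssim\|e_t\|_{0,2}$. Uniqueness follows from the singular Gronwall inequality.

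For (b), let $\mathsf D$ be the forward difference in $\zeta$ with step $\varepsilon$, and fix $r>\gamma_0>\gamma_1>\dots>0$. We prove by induction that

$$\|\mathsf D^m\mu_t\|_{\gamma_m,2}+\|\mathsf D^mC_t\|_r\lesssim\varepsilon^m.$$

The case $m=0$ is (a). For $m\ge1$ put $e=\mathsf D^m\mu$. The discrete Leibniz rule and the induction hypothesis give $\|\mathsf D^mC_t\|_r\lesssim\varepsilon^m+\|e_t\|_{0,2}$. Also $e_0=0$ and $\partial_te=\mathcal D(Ce+G)$, with

$$G=\sum_{j=1}^m\binom mj\mathsf D^jC(\zeta)\,\mathsf D^{m-j}\mu(\zeta+j\varepsilon),\qquad\|G_t\|_{\gamma_{m-1},2}\lesssim\varepsilon^m+\|e_t\|_{0,2}.$$

Lemma 1 and Gronwall's inequality close the induction. A function whose differences of every order $m$ are $O(\varepsilon^m)$ is smooth, with the corresponding bounds on its derivatives. This gives (b).

Parts (c) and (d) follow by the parameter trick of Angenent [2]. For (c), apply (b) to $(\zeta^2b,\zeta\sigma,\zeta^2\eta)$ with $\zeta\in[\frac12,1]$. Its solution is $\mu_{\zeta^2t}$. For (d), apply (b) to $(b+\zeta v,\sigma,\eta)$ with $|v|=1$. Its solution is $\mu_t(\cdot-\zeta tv)$, so all directional derivatives of $\mu_T$ are bounded, and these span the partial derivatives. ∎

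### 2.2 Projections

The exponents (1.2) are continuous in $r$. To prove the upper bounds we may therefore decrease $r$ slightly. We do so, and assume that $r\notin\mathbb N$ and that Proposition 2(a) holds with $\gamma=r$. For $\mathcal K_{\rm conv}$ we use $g=r/d$ in place of the value in (1.2).

Fix a small $\delta>0$ and then a large integer $q$. All statements are for large $n$. We write $x\preceq y$ if $x\lesssim n^{c\delta}y$, where $c$ is independent of $\delta$ and $q$. An event is *overwhelming* if the probability of its complement decays faster than every power of $n$.

Let $\epsilon_0=n^{-g-1}$, and choose powers of two $h,h_y$ with $h^r\asymp h_y^s\asymp n^{-g}$. Then $h^{-d}\lesssim n$, and for general kernels $(hh_y)^{-d}\asymp n$. We use the norms

$$[f]=\|f\|_0+h^r\|f\|_r,\qquad[\![f]\!]=\|f\|_{0,1}+h^r\|f\|_{r,1}.$$

Uniformly in $h$, we have $[\![f\tilde f]\!]\lesssim[f]\,[\![\tilde f]\!]$ and $[\![f(\cdot+x)]\!]\le e^{|x|_1}[\![f]\!]$.

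Choose a compactly supported $C^q$ tensor spline $\varphi$ with integer knots such that

$$Q_af=\sum_{j\in\mathbb Z^d}f(aj)\,\varphi(\cdot/a-j)$$

reproduces polynomials of degree at most $q$ in each variable [24]. It follows that $\int\varphi=1$ and that the moments of $\varphi$ of orders $1,\dots,q$ vanish. For $a\le1$ and $\gamma\le\gamma'\le q$,

$$\|Q_af\|_\gamma\lesssim a^{-\gamma}\sup_j|f(aj)|,\qquad\|f-Q_af\|_\gamma\lesssim a^{\gamma'-\gamma}\|f\|_{\gamma'}.\tag{2.3}$$

Since $Q_a$ is local, these estimates also hold with weights.

The projected kernel is $k_h=(Q_h\otimes Q_{h_y})k$, or $k_h(x,y)=(Q_hk)(x-y)$ in the convolution case. By (2.3),

$$\sup_y\,[(k-k_h)(\cdot,y)]\lesssim h^r.\tag{2.4}$$

The time mesh is $t_0=0$ and $t_j=T(1+n^{-\delta})^{j-J}$ for $1\le j\le J$. Here $J\lesssim n^\delta\log n$ is the least integer with $t_1^{\beta/2}\le\epsilon_0$. A *table* is a piecewise polynomial of bounded degree on the product of this mesh and a dyadic grid of width at least $hn^{-\delta}/2$, supported in $|x|\lesssim\log n$. It has $\preceq h^{-d}$ coefficients and can be evaluated at cost $\preceq1$.

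We reach (1.1) by continuation from zero. For $\theta\in[0,1]$, let $u=u^\theta$ be $\theta$ times the density associated with the admissible triple $(\theta b,\theta\sigma,1-\theta)$. Then $u$ solves (2.1) with kernel $k$, with $\eta=1-\theta$, and with initial value $\theta\mu_0$. We denote its coefficients and flux by $C$ and $F=F^\theta$. We have $u^0=0$, $u^1=\mu$, and by Proposition 2,

$$[\![u_t^\theta-u_t^{\theta'}]\!]+[\![F_t^\theta-F_t^{\theta'}]\!]\lesssim|\theta-\theta'|+h^r.\tag{2.5}$$

**Definition.** An *$\epsilon$-reference* for $\theta$ is a pair of tables $(\bar u,\bar F)$ such that

$$\partial_t\bar u=\mathcal D\bar F,\qquad\sup_t\big([\![\bar u_t-u_t]\!]+[\![\bar F_t-F_t]\!]\big)\le\epsilon .$$

We enforce the conservation law with a standard fast solver.

**Lemma 3.** *Fix $c_0$. Let $a\in[n^{-c_0},1]$ be a power of two, and let $32d^2\le\omega\le n^{c_0}$. Suppose that $f$ is supported in $|x|_\infty\le c_0\log n$, can be evaluated at cost $\preceq1$, and satisfies $\|f(a\,\cdot)\|_{q-3}\lesssim n^{c_0}$. If $q$ is large in terms of $c_0$ and $\delta$, then at cost $\preceq a^{-d}$ one can compute a $C^q$ spline $\phi$ such that*

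$$\|\phi-(\omega-\Delta)^{-1}f\|_{r+2,1}\le\epsilon_0 .$$

*The spline has mesh $a'\in(an^{-\delta}/2,an^{-\delta}]$ and is supported in $|x|\lesssim\log n$.*

*Proof.* Put $\phi^*=(\omega-\Delta)^{-1}f$. The resolvent kernel is positive, and its integral against $e^{v\cdot x}$ is $(\omega-|v|^2)^{-1}$ for $|v|^2<\omega$. Taking $v=\pm4d\,\mathbf e_i$ shows that $\phi^*$ and its derivatives up to order $\lceil r\rceil+2$ are $O(n^ce^{-4d|x|_\infty})$. Here and below $c$ is independent of $q$.

Choose powers of two $R'\asymp\log n$ and $a'$ as in the statement. Sample $f$ with mesh $a'$ on the torus of side $4R'$. Apply the FFT, divide by $\omega+|\xi|^2$, and invert. Use the resulting values at $|x|_\infty\le R'$ as the coefficients of $\phi$ in the system $\varphi(\cdot/a'-j)$.

By (2.3), truncation and periodisation contribute $O(n^ce^{-dR'})$ to the error in $\|\cdot\|_{r+2,1}$. The aliasing error is bounded by the sum of the moduli of the Fourier coefficients of $f$ beyond frequency $\pi/a'$. Together with the quasi-interpolation error, it contributes $O(n^ce^{dR'}n^{-\delta(q-3-d)})$. Choose first $R'/\log n$ and then $q$ large. ∎

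Let $R=\lceil(g+1)\log n\rceil$. The *nodes* are the points $(t,x)$ with $x\in h\mathbb Z^d\cap[-R,R]^d$, where $t$ is one of $q+1$ equidistant points, endpoints included, of a mesh interval.

**Lemma 4.** *Let $h^r\le\epsilon\le1$. Suppose that $u$ and $F$ are known at every node up to an error $\epsilon e^{-|x|_1}$. Then an $n^{3\delta}\epsilon$-reference can be computed at cost $\preceq h^{-d}$.*

*Proof.* Extend the data by zero, interpolate in time on each mesh interval, and apply $Q_h$ in space. Call the result $(\tilde u,\tilde F)$. The table $\tilde u$ is continuous in time.

By Proposition 2(a) and (c), the errors from spatial truncation and time interpolation are $O(\epsilon_0e^{-|x|_1})$, provided $q\delta\ge g+1$. Hence (2.3) gives

$$[\![\tilde u_t-u_t]\!]+[\![\tilde F_t-F_t]\!]\lesssim\epsilon .$$

On a mesh interval $[t',t'']$, put $\omega=1/(t''-t')$ and

$$f=\partial_t\tilde u-\mathcal D\tilde F,\qquad\phi^*=(\omega-\Delta)^{-1}f.$$

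Both functions are polynomials in $t$. Since $\partial_tu=\mathcal DF$,

$$\omega\int_{t'}^t\phi^*=\omega(\omega-\Delta)^{-1}(\tilde u-u)\Big|_{t'}^{t}-(\omega-\Delta)^{-1}\mathcal D\Big(\omega\int_{t'}^t(\tilde F-F)\Big).\tag{2.6}$$

Conjugate $\omega(\omega-\Delta)^{-1}$ and $(\omega-\Delta)^{-1}\mathcal D$ by $e^{v\cdot x}$, with $v\in\{-1,1\}^d$. The resulting symbols $m$ satisfy $|\partial^\alpha m(\xi)|\lesssim(1+|\xi|)^{-|\alpha|}$, uniformly in $\omega\ge32d^2$. Such multipliers are bounded on $C^\gamma$ for non-integer $\gamma>0$ [26, §2.3.7].

Use this with $\gamma=r$ and $\gamma=\delta$, together with $\|\cdot\|_{\delta,1}\lesssim h^{-\delta}[\![\cdot]\!]$. It follows that (2.6) is $O(n^\delta\epsilon)$ in $[\![\cdot]\!]$. Markov's inequality for polynomials then yields $[\![\phi^*_t]\!]\lesssim n^\delta\epsilon$.

Apply Lemma 3 at the time nodes of the interval and interpolate. This gives a table $\phi$ with $\|\phi_t-\phi^*_t\|_{r+2,1}\lesssim\epsilon_0$. Define

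$$\bar F=\tilde F-\phi I,\qquad\bar u_t=\tilde u_0+\int_0^t\mathcal D\bar F .$$

The conservation law now holds exactly, and

$$\partial_t(\bar u-\tilde u)=-\omega\phi^*+\Delta(\phi^*-\phi).$$

Each mesh interval therefore adds $O(n^\delta\epsilon)$ to $[\![\bar u-\tilde u]\!]$. The total is $O(Jn^\delta\epsilon)$, which is $o(n^{3\delta}\epsilon)$. ∎

## 3 Main result of the iterative algorithm

The next theorem is the core of the method. It holds for every $T$, however strong the interaction.

**Theorem 5.** *Assume (Ker-Reg), (Ell) and ($\mu_0$-Reg). Let $(\bar u,\bar F)$ be an $\epsilon$-reference with $h^r\le\epsilon\le n^{-\delta}$. After a computation of cost $\preceq n$, one can sample random functions $\xi,\Xi$ of $(t,z)$ with the following properties.*

1. *Every realisation satisfies $\sup_t([\![\xi_t]\!]+[\![\Xi_t]\!])\lesssim\epsilon\log n$.*
2. *$\sup_t\big(\|\bar u_t+\mathbb E\xi_t-u_t\|_{0,1}+\|\bar F_t+\mathbb E\Xi_t-F_t\|_{0,1}\big)\lesssim\epsilon_0$.*
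3. *On an overwhelming event, the realisation can be evaluated at any $(t,z)$ with $|z|\le\log^3n$ at cost $\preceq1$.*

*Proof.* **Step 1: a one-sample map.** Put $e=u-\bar u$, $S=k[u]$ and $\bar S=k_h[\bar u]$. Let $\bar A$ be the matrix part of $\mathcal C(\bar S,\bar S)$. By (2.4),

$$[\bar S_t-S_t]+[\bar A_t-A_t]\lesssim\epsilon.$$

In particular $\bar A$ is uniformly elliptic.

Define $\tau_0$ by $\tau_0^{\beta/2}=\epsilon_0h^r$. Let $Z,Y_1,Y_2$ have the density $w(y)=2^{-d}e^{-|y|_1}$. Let $\tau\in(0,T)$ have the density

$$\pi(\tau)=c_\pi^{-1}\ell^{-2}\big(\ell^{\beta/2}+1/\log n\big),\qquad\ell=\sqrt{\tau+\tau_0}.$$

The four variables are independent. We have $c_\pi\lesssim1$, and $\pi$ is a mixture of two densities that can be sampled by inversion.

For functions $\mathbf f=(f^0,f^1,f^2)$ of $(t,x)$, set

$$\hat S^i_t(x)=\bar S_t(x)+\frac{(k-k_h)(x,Y_i)\,\bar u_t(Y_i)+k(x,Y_i)\,f^i_t(Y_i)}{w(Y_i)},\qquad i=1,2.$$

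Put $\hat C=\mathcal C(\hat S^1,\hat S^2)$ and $V=\hat C\bar u-\bar F$. With $M=\bar A_t(z)$, define

$$\begin{aligned}\Phi(\mathbf f)_t(z)={}&\frac{\Gamma_M(Z)}{w(Z)}\,e_0\big(z+\sqrt{t+\tau_0}\,Z\big)\\&+\frac{\mathbf 1_{\tau\le t}}{\ell^2\pi(\tau)}\,\frac{H_{M,\ell}(Z)}{w(Z)}\cdot\Big\{V_{t-\tau}(z+\ell Z)-V_{t-\tau}(z)+\big((\hat C-M)f^0\big)_{t-\tau}(z+\ell Z)\Big\}.\end{aligned}$$

The initial error $e_0=\theta\mu_0-\bar u_0$ can be evaluated. The map $\Phi$ is affine in each $f^i$. Write $\Phi_0(f)=\mathbb E\Phi(f,f,f)$.

The mean of $\hat S^i$ is $k[\bar u+f^i]$. If $f^1=f^2=e$, independence of $Y_1$ and $Y_2$ gives $\mathbb E\hat C=C$. Apply (2.2) to $\partial_te=\mathcal D(F-\bar F)$ and use $\int H=0$. We find

$$\Phi_0(e)_t(z)=\int\Gamma_M(y)\,e_t(z+\sqrt{\tau_0}\,y)\,dy .$$

Since $\|e_t\|_{r,1}\le h^{-r}$, it follows that

$$\sup_t\|\Phi_0(e)_t-e_t\|_{0,1}\lesssim\epsilon_0.\tag{3.1}$$

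**Step 2: contraction for every realisation.** Let $m_0=\log^{-2}n$ and $\mathcal B=\{f:\sup_t[\![f_t]\!]\le m_0\}$. Let $\mathsf N$ denote either $[\![\cdot]\!]$ or $\|\cdot\|_{0,1}$. We claim that for $\mathbf f,\tilde{\mathbf f}\in\mathcal B^3$,

$$\mathsf N\big(\Phi(\mathbf f)_t-\Phi(\tilde{\mathbf f})_t\big)\lesssim\big(\ell^{\beta/2}+1/\log n\big)\,\mathsf d,\qquad\mathsf d=\max_i\mathsf N\big(f^i_{t-\tau}-\tilde f^i_{t-\tau}\big).\tag{3.2}$$

For $\tau>t$ the left side vanishes, so let $\tau\le t$. Omitted time indices equal $t-\tau$, and a tilde marks a quantity built from $\tilde{\mathbf f}$.

The factor $1/w(Y_i)$ is compensated by the weight in our norms. Thus

$$[\hat S^i-S]+[\tilde S^i-S]\lesssim m_0,\qquad\|\hat S^i-\tilde S^i\|_r\lesssim\mathsf d .$$

Expanding $\mathcal C$ around $(S,S)$, we obtain

$$\hat C-\tilde C=\Sigma+\Sigma',\qquad\|\Sigma\|_r\lesssim\mathsf d,\qquad[\Sigma']\lesssim m_0\mathsf d.$$

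Hence $V-\tilde V$ equals $\Sigma u$ up to a term of size $O(m_0\mathsf d)$ in $[\![\cdot]\!]$. Since $\|\Sigma u\|_{r,1}\lesssim\mathsf d$ and $h^r\le m_0$,

$$[\![(V-\tilde V)(\cdot+\ell Z)-(V-\tilde V)]\!]\lesssim e^{c|Z|}(\ell^\beta+m_0)\,\mathsf d .$$

The remaining difference in the braces is

$$(\hat C-M)(f^0-\tilde f^0)+(\hat C-\tilde C)\tilde f^0 .$$

Its second term is $O(m_0\mathsf d)$ in $[\![\cdot]\!]$. For the first term, Proposition 2(a) shows that the matrix part of $\hat C(\cdot+\ell Z)-\bar A_t$ is $O(\ell^\beta(1+|Z|)+m_0)$ in $[\cdot]$. The vector part is bounded, and it is paired with $\ell\nabla\Gamma_M$.

As functions of $z$, the quantities $\Gamma_M(Z)$, $\nabla\Gamma_M(Z)$ and $\nabla^2\Gamma_M(Z)$ have $[\cdot]$-norms with Gaussian decay in $Z$. This absorbs all factors $e^{c|Z|}/w(Z)$. The left side of (3.2) is therefore at most a constant times

$$\frac{\ell^\beta+\log^{-2}n}{\ell^{\beta/2}+1/\log n}\,\mathsf d,$$

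which proves the claim.

For $\mathbf f=0$ we have $[\hat C-C]\lesssim\epsilon$ and $[\![V]\!]\lesssim\epsilon$. Consequently

$$\sup_t[\![\Phi(0,0,0)_t]\!]\lesssim\epsilon\log n.\tag{3.3}$$

Now put $\mathsf N_\lambda(f)=\sup_te^{-\lambda t}\mathsf N(f_t)$. By (3.2), the Lipschitz constant of $\Phi$ on $\mathcal B^3$ for this norm is at most

$$c_1\sup_\tau e^{-\lambda\tau}\big(\ell^{\beta/2}+1/\log n\big)\le c_1\lambda^{-\beta/4}+o(1),$$

where $c_1$ does not depend on $\lambda$. Fix $\lambda$, independently of $n$, so that this constant is at most $\vartheta=3^{-(g+1)/\delta}$ for large $n$.

**Step 3: the tree.** Let $\xi^{(0)}=0$. Let $\xi^{(j+1)}$ be a fresh copy of $\Phi$ applied to three independent copies of $\xi^{(j)}$. Set $\xi=\xi^{(m)}$ with $m=\lceil\delta\log_3n\rceil$.

By (3.3) and induction, $\sup_te^{-\lambda t}[\![\xi^{(j)}_t]\!]\lesssim\epsilon\log n$ uniformly in $j$. The induction stays in $\mathcal B$, because $e^{\lambda T}n^{-\delta}\log n=o(m_0)$. This proves property 1 for $\xi$.

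As $\Phi$ is affine in each argument, $\mathbb E\xi^{(j+1)}=\Phi_0(\mathbb E\xi^{(j)})$. These means and $e$ all belong to $\mathcal B$. With $\mathsf N=\|\cdot\|_{0,1}$, (3.1) gives

$$\mathsf N_\lambda(\mathbb E\xi^{(j+1)}-e)\le\vartheta\,\mathsf N_\lambda(\mathbb E\xi^{(j)}-e)+O(\epsilon_0).$$

Since $\vartheta^m\le\epsilon_0$, property 2 holds for $\xi$.

Take independent copies $\xi^0,\xi^1,\xi^2$ of $\xi$. Form $\hat C$ from $\xi^1,\xi^2$ and fresh $Y_1,Y_2$, and set

$$\Xi=\hat C(\bar u+\xi^0)-\bar F.$$

Then $[\hat C-C]\lesssim\epsilon\log n$, which gives property 1. Also $\bar F+\mathbb E\Xi$ is the flux in (2.1) evaluated at $\bar u+\mathbb E\xi$, which gives property 2.

**Step 4: cost.** One value of $\Phi(\mathbf f)$ needs one value of each $f^i$. A value of $\xi$ therefore needs $O(3^m)=O(n^\delta)$ calls. On the overwhelming event that all variables $Z,Y_i$ in the tree have modulus at most $\log^2n$, all spatial arguments lie in $|x|\le\log^4n$.

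It remains to tabulate $\bar S$ on this set. We have

$$\bar S_t(x)=\sum_{i,j}\varphi(x/h-i)\,k(hi,h_yj)\int\varphi(y/h_y-j)\,\bar u_t(y)\,dy .$$

The integrals are exact integrals of piecewise polynomials on nested grids, and the sums cost $\preceq(hh_y)^{-d}\asymp n$. In the convolution case, $\bar S_t=(Q_hk)*\bar u_t$ is a convolution of piecewise polynomials on a common grid. Its coefficients are a bounded number of discrete convolutions per time interval, which the FFT computes at total cost $\preceq h^{-d}\lesssim n$. ∎

### 3.1 Algorithm

To *refine* a reference, average $\lceil n^{10\delta}\rceil$ independent values of $(\bar u+\xi,\bar F+\Xi)$ at every node, and apply Lemma 4 to the averages.

> **Algorithm 1: Iterated references via projections**
>
> 1. Set $\theta=0$ and $(\bar u,\bar F)=(0,0)$.
> 2. While $\theta<1$, increase $\theta$ by $\min(n^{-2\delta},1-\theta)$ and refine.
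> 3. Refine $\lceil g/\delta\rceil$ more times, and return $(\bar u,\bar F)$.

**Theorem 6.** *Assume (Ker-Reg), (Ell) and ($\mu_0$-Reg). With overwhelming probability, Algorithm 1 returns a $3n^{3\delta}h^r$-reference for $\theta=1$ at cost $\preceq n$.*

*Proof.* Consider an $\epsilon$-reference with $h^r\le\epsilon\le n^{-\delta}$. By Theorem 5 and Hoeffding's inequality, with overwhelming probability all nodal errors are at most $(n^{-4\delta}\epsilon+h^r)e^{-|x|_1}$. By Lemma 4, one refinement therefore changes the accuracy as follows:

$$\epsilon\ \longmapsto\ n^{-\delta}\epsilon+n^{3\delta}h^r.\tag{3.4}$$

Take $6\delta<g$. Then (3.4) turns an $n^{-\delta}$-reference into a $2n^{-2\delta}$-reference. By (2.5), this is an $n^{-\delta}$-reference for the next value of $\theta$. The zero pair starts the induction, and iterating (3.4) in step 3 gives the stated accuracy. There are $\preceq1$ refinements, each of cost $\preceq n$. ∎

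## 4 Complexity

An algorithm may evaluate $b$, $\sigma$, $\mu_0$ and the payoff at adaptively chosen points. It may draw uniform random numbers, and it may perform arithmetic, comparisons, rounding and elementary functions on real numbers. Each operation has unit cost, and no precomputation is free. Densities are returned as piecewise polynomials. We consider three problems.

- **(P1)** Compute $\mu_T(z)$ for a fixed $z$, or compute $\mathbb EP(X_T)$ for an input payoff with $\|P\|_r\le L$.
- **(P2)** Compute $\mu_T$ in $L^p(\mathbb R^d)$, for a fixed $p\in[1,\infty]$.
- **(P3)** Compute $\mu_T$ in the norm $\|f\|_{-\kappa}=\sup\{\int Pf:\|P\|_\kappa\le1\}$, for a fixed $\kappa>0$.

Total variation corresponds to $p=1$, and the bounded Lipschitz metric to $\kappa=1$. Let $\mathrm{err}_n$ be the infimum of the worst case root mean square error over randomised algorithms of cost at most $n$.

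**Theorem 7.** *Let $d\ge1$ and $r,s,T>0$, and let $L\ge L_0(d,r,s)$. On the classes of Section 2, $\mathrm{err}_n=n^{-\varrho+o(1)}$, where $g$ and $\rho$ are given by (1.2) and $\varrho$ is as follows.*

| Class | (P1) | (P2) | (P3) |
|---|---|---|---|
| $\mathcal K_0$, general noise | $\frac12+g$ | $\rho(0)$ | $\rho(\kappa)$ |
| $\mathcal K_1$, additive noise | $\frac12+g$ | $\rho(1)$ | $\rho(\kappa+1)$ |
| $\mathcal K_{\rm conv}$, convolution kernels | $\frac12+\frac rd$ | $\frac12+\frac rd$ | $\frac12+\frac rd$ |

*Equivalently, the cost of accuracy $\varepsilon$ is $\varepsilon^{-1/\varrho+o(1)}$. The lower bounds remain true if only kernel evaluations are charged. For each problem, every deterministic algorithm has error at least $n^{-g-o(1)}$ on $\mathcal K_0$ and $\mathcal K_1$, and at least $n^{-r/d-o(1)}$ on $\mathcal K_{\rm conv}$.*

Since $\rho(\kappa)>g$ for all $\kappa\ge0$, none of the optimal rates can be attained without randomisation.

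For the upper bounds it is enough to achieve error $\preceq n^{-\varrho}$ with overwhelming probability at cost $\preceq n$. To see this, let the algorithm return zero in any of the following cases:

- one of the variables with density $w$ exceeds $\log^2n$ in modulus;
- an operation is undefined;
- the output, or one of its coefficients in the Legendre basis rescaled to a cell, exceeds $n$ in modulus.

The cost bound then always holds. The error is always $O(n^2)$, so the exceptional event does not affect the mean square rate. Finally, let $\delta$ and the decrease of $r$ tend to zero.

We run Algorithm 1 and apply Theorem 5 to its output. From now on, therefore, $[\![\xi_t]\!]+[\![\Xi_t]\!]\preceq h^r$.

### 4.1 Approximation of expectations

For a point value, average $n$ copies of $\bar u_T(z)+\xi_T(z)$. For an expectation, let $Y$ have density $w$ and be independent of $\xi$. Then

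$$\mathbb EP(X_T)=\int(Q_hP)\,\bar u_T+\mathbb E\,\frac{\big((P-Q_hP)\bar u_T+P\xi_T\big)(Y)}{w(Y)}+O(\epsilon_0).$$

The integral is computed exactly, and the random variable is $\preceq h^r$ in modulus. In both cases Hoeffding's inequality gives an error $\preceq h^rn^{-1/2}\asymp n^{-g-1/2}$. This proves the upper bounds for (P1).

### 4.2 Density estimation

**Convolution kernels.** Take a power of two $a\asymp n^{-\delta}$. Estimate $\mu_T$ as above at the $\preceq1$ points of $a\mathbb Z^d\cap[-R,R]^d$, extend by zero, and apply $Q_a$. By Proposition 2(d) and (2.3), the error in $\|\cdot\|_{0,1}$ is $\preceq n^{-1/2-r/d}$. This norm dominates those in (P2) and (P3).

**General kernels.** Let $(\Lambda_i)_{i\ge0}$ be the inhomogeneous Littlewood–Paley projections, and put

$$|f|_{\kappa,p}=\sum_i2^{-i\kappa}\|\Lambda_if\|_{L^p}.$$

Then $\|f\|_{L^p}\le|f|_{0,p}$ and $\|f\|_{-\kappa}\lesssim|f|_{\kappa,1}$.

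**Lemma 8.** *Let $\bar f$ be a table at a fixed time. Let $\xi$ be a random function with $[\![\xi]\!]\preceq h^r$ that can be evaluated as in Theorem 5. Suppose that $\|f-\bar f-\mathbb E\xi\|_{0,1}\lesssim n^{-g-1/2}$. Then at cost $\preceq n$ one can compute a piecewise polynomial $\hat f$ such that, with overwhelming probability,*

$$\|\hat f-f\|_{L^p}\preceq n^{-\rho(0)},\qquad|\hat f-f|_{\kappa,p}\preceq n^{-\rho(\kappa)}\quad(0<\kappa\le q,\ 1\le p\le\infty).$$

*Proof.* The part of $\mathbb E\xi$ outside $\Omega=[-R,R]^d$ is $\preceq\epsilon_0$ in all these norms. Let $\Pi_j$ be the orthogonal projection in $L^2(\Omega)$ onto functions that are polynomials, of degree at most $q$ in each variable, on the dyadic cubes of side $2^{-j}$. Choose $j_*$ with $2^{j_*d}\asymp n$.

We expand $\Pi_{j_*}\mathbb E\xi$ in Alpert's orthonormal basis [1]. This consists of polynomials on the unit cubes and, for each dyadic cube $D$ of side $2^{-j}$ with $j<j_*$, a bounded number of functions $\psi$. These are supported in $D$, are orthogonal to the polynomials on $D$, and satisfy $|\psi|\lesssim|D|^{-1/2}$.

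Let $U$ be uniform on $D$, and let $I_D$ be tensor polynomial interpolation on $D$. Then

$$\langle\mathbb E\xi,\psi\rangle=\mathbb E\big[\,|D|\,(\xi-I_D\xi)(U)\,\psi(U)\big].$$

Here $\xi$ and $I_D\xi$ use the same realisation. Since $\|\xi\|_0\preceq h^r$ and $\|\xi\|_r\preceq1$, the integrand is $\preceq|D|^{1/2}\min(h,2^{-j})^r$.

Estimate each coefficient with $\lceil n|D|\rceil$ samples. For the polynomials on unit cubes, omit $I_D\xi$. Let $\hat f$ be $\bar f$ plus the estimated expansion. The cost is $\preceq n$.

By Hoeffding's inequality, the error $E_j$ at level $j$ satisfies

$$\|E_j\|_0\preceq\min(h,2^{-j})^r\,2^{jd/2}\,n^{-1/2}.\tag{4.1}$$

The error from the unit cube polynomials obeys (4.1) with $j=0$. The remainder $E_{j_*}=(1-\Pi_{j_*})\mathbb E\xi$ on $\Omega$ is $\preceq2^{-j_*r}$, so it obeys (4.1) with $j=j_*$.

Each $E_j$ is orthogonal to polynomials on the cubes of side $2^{-j}$. Taylor expansion of the kernel of $\Lambda_i$, together with $|\Omega|\preceq1$, gives

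$$\|\Lambda_iE_j\|_{L^p}\preceq\min\big(1,2^{(i-j)(q+1)}\big)\,\|E_j\|_0 .$$

Hence $|E_j|_{\kappa,p}\preceq2^{-j\kappa}\|E_j\|_0$ for $0<\kappa\le q$. Also $\|E_j\|_{L^p}\preceq\|E_j\|_0$.

The logarithm of $2^{-j\kappa}$ times the right side of (4.1) is piecewise affine in $j$. Its maximum is therefore attained at $2^j=1$, $2^j\asymp1/h$ or $2^j\asymp n^{1/d}$. The corresponding values are

$$n^{-g-1/2},\qquad h^{r+\kappa-d/2}n^{-1/2},\qquad n^{-(r+\kappa)/d}.$$

The largest is of order $n^{-\rho(\kappa)}$, and there are $O(\log n)$ levels. ∎

Applying Lemma 8 to $f=\mu_T$ proves the upper bounds on $\mathcal K_0$.

**Additive noise.** For $\sigma=I$ and $\omega=32d^2$, equation (2.1) gives

$$(\omega-\Delta)\mu_T=\omega\mu_T-2\,\partial_t\mu_T-2\operatorname{div}F''_T .$$

Let $f_0$ be $\omega\mu_T-2\partial_t\mu_T$, with the time derivative replaced by a backward difference formula of order $q$ and step $n^{-\delta}$. Let $f_l=-2(F''_T)_l$ for $1\le l\le d$. Put $\mathcal R_0=(\omega-\Delta)^{-1}$ and $\mathcal R_l=\partial_l\mathcal R_0$. By Proposition 2(c),

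$$\Big\|\mu_T-\sum_{l=0}^d\mathcal R_lf_l\Big\|_{0,1}\lesssim\epsilon_0 .$$

Each $f_l$ satisfies $\|f_l\|_{r,1}\preceq1$. By Theorem 5, it also satisfies the hypotheses of Lemma 8. Let $\hat f_l$ be the resulting estimate.

Put $a=2^{-j_*}$ and $\varphi_a=a^{-d}\varphi(\cdot/a)$. The function $\varphi_a*(\hat f_0+\sum_{l\ge1}\partial_l\hat f_l)$ can be evaluated exactly at cost $\preceq1$. Apply Lemma 3 to it and return the result. Up to $O(\epsilon_0)$, the error is

$$\sum_l\mathcal R_l\big(\varphi_a*(\hat f_l-f_l)+(\varphi_a*f_l-f_l)\big).$$

For $\kappa\ge0$ we have $|\mathcal R_lf|_{\kappa,p}\lesssim|f|_{\kappa+1,p}$. By Lemma 8, the first part is therefore $\preceq n^{-\rho(\kappa+1)}$. For the second part, the vanishing moments of $\varphi$ give

$$|\varphi_a*f_l-f_l|_{\kappa+1,p}\preceq\sum_i2^{-i(r+\kappa+1)}\min\big(1,(2^ia)^{q+1}\big)\lesssim n^{-(r+\kappa+1)/d}.$$

This proves the upper bounds on $\mathcal K_1$, and so all upper bounds in Theorem 7.

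### 4.3 Lower bounds

Here $r$ has its original value.

**Step 1: reduction to a linear problem.** Let $\mu_0$ be Gaussian with unit covariance. Choose its mean in $\{0,\mathbf e_1\}$, with first coordinate different from $z_1$, and take $z=0$ if the problem involves no point. Put $\mathfrak p_t=e^{t\Delta/2}\mu_0$.

Let $f$ be a scalar kernel whose two norms in (Ker-Reg) are at most $\frac12$. For $\zeta\in[0,1]$, consider

$$\iota=0:\ \ b=0,\ \ \sigma=(1+\zeta f)I;\qquad\qquad\iota=1:\ \ b=\zeta f\,\mathbf e_1,\ \ \sigma=I .$$

These data belong to $\mathcal K_\iota$ when $L\ge L_0$. Put $\mathcal E=\Delta$ for $\iota=0$ and $\mathcal E=-\partial_1$ for $\iota=1$. By Proposition 2(b) we may differentiate (2.1) at $\zeta=0$, and we obtain

$$\partial_\zeta\mu_T\big|_{\zeta=0}=\mathcal Lf:=\int_0^Te^{\tau\Delta/2}\,\mathcal E\big(\mathfrak p_{T-\tau}\,f[\mathfrak p_{T-\tau}]\big)\,d\tau$$

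in the sense of distributions.

By the same proposition, a difference formula of order $q$ with nodes $\zeta=0,n^{-\delta},\dots,qn^{-\delta}$ approximates $\mathcal Lf$ to within $O(n^{-q\delta})$ in $\|\cdot\|_{0,2}$. An algorithm with $n$ kernel evaluations and error $\varepsilon$ thus yields an algorithm for $\mathcal Lf$ with $(q+1)n$ evaluations of $f$ and error $O(n^\delta\varepsilon+n^{-q\delta})$. It is deterministic if the original one is. As $\delta$ and $q$ are arbitrary, it suffices to prove the lower bounds for $\mathcal L$.

**Step 2: random signs.** Fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)^d$. Divide two unit cubes $D,D'$ into subcubes with sides $a,a'$ and corners $x_i,y_j$, where $4n\le(aa')^{-d}\lesssim n$. Let

$$f=\sum_{i,j}\varsigma_{ij}f_{ij},\qquad f_{ij}(x,y)=\alpha\,\chi\Big(\frac{x-x_i}a\Big)\chi\Big(\frac{y-y_j}{a'}\Big),\qquad\alpha=c\min(a^r,a'^s).$$

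The $\varsigma_{ij}$ are independent uniform signs, and $c$ is small enough for Step 1 to apply.

Condition on the randomness of the algorithm and on the answers to its $n$ queries. The signs in the set $\mathcal U$ of unqueried cells remain independent and uniform. By symmetry and the triangle inequality, the conditional mean error in any seminorm is at least

$$\mathbb E\Big\|\sum_{(i,j)\in\mathcal U}\varsigma_{ij}\,\mathcal Lf_{ij}\Big\|.\tag{4.2}$$

**Step 3: one functional.** Take $\iota=1$, and recall that $\mathcal K_1\subset\mathcal K_0$. Let $P=\delta_z$ or $P=e^{\Delta/2}\delta_z$. Then $\langle\mathcal Lf,P\rangle=\iint f\,\Theta$, where

$$\Theta(x,y)=\int_0^T\mathfrak p_{T-\tau}(x)\,\mathfrak p_{T-\tau}(y)\,\partial_1e^{\tau\Delta/2}P(x)\,d\tau .$$

Choose $D\subset\{x_1\le z_1-1\}$. Then $\Theta$ is bounded below by a positive constant on $D\times D'$.

With $a\asymp h$ and $a'\asymp h_y$, each $\langle\mathcal Lf_{ij},P\rangle$ is $\gtrsim n^{-g-1}$. Khintchine's inequality bounds (4.2) below by a multiple of $n^{-g-1/2}$.

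For a deterministic algorithm, start with all signs positive and then reverse those in $\mathcal U$. The output is unchanged, while the functional changes by $\gtrsim n^{-g}$.

The Gaussian $P$ belongs to every $L^{p'}$ and every $C^\kappa$, so both bounds also apply to (P2) and (P3).

For a convolution kernel, the functional equals $\int f(v)\tilde\Theta(v)\,dv$, where $\tilde\Theta(v)=\int\Theta(x,x-v)\,dx$. This function is continuous, and

$$\int\tilde\Theta=T\,\langle\mathfrak p_T,\partial_1P\rangle\ne0$$

by the choice of $\mu_0$. So $\tilde\Theta$ has constant sign and is bounded away from zero on some cube. On that cube, repeat the argument with bumps of width $\asymp n^{-1/d}$ and height $\asymp n^{-r/d}$. This gives the bounds $n^{-1/2-r/d}$ and $n^{-r/d}$ on $\mathcal K_{\rm conv}$.

**Step 4: many functionals.** Let $\iota\in\{0,1\}$ and $P_i=(\mathcal E\chi)((\cdot-x_i)/a)$. The substitution $\tau=a^2v$ shows that $\langle\mathcal Lf_{ij},P_i\rangle$ equals $\alpha\,a^{d+\iota}a'^d$ times

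$$\int_0^{T/a^2}\big\langle\chi,\ \mathfrak p_{T-a^2v}(y_j+a'\cdot)\big\rangle\,\big\langle\chi\,\mathfrak p_{T-a^2v}(x_i+a\,\cdot),\ \mathcal E^*\mathcal Ee^{v\Delta/2}\chi\big\rangle\,dv .$$

The integrand is $O((1+v)^{-1-d/2})$. As $a\to0$, uniformly in $i$, $j$ and $a'\le1$, the integral differs by $o(1)$ from

$$\big\langle\chi,\ \mathfrak p_T(y_j+a'\cdot)\big\rangle\;\mathfrak p_T(x_i)\int_0^\infty\|\mathcal Ee^{v\Delta/4}\chi\|_{L^2}^2\,dv .$$

This expression is bounded below by a positive constant. Hence

$$\langle\mathcal Lf_{ij},P_i\rangle\gtrsim\alpha\,a^{d+\iota}a'^d.\tag{4.3}$$

The $P_i$ have disjoint supports in $D$. Testing against $\sum_i\pm P_i$ shows that the error norm dominates $c\,a^\kappa\sum_i|\langle\cdot,P_i\rangle|$, where $\kappa=0$ for (P2).

For at least half of the indices $i$, at least half of the cells $(i,j)$ are unqueried. For each such $i$, apply Khintchine's inequality to the pairing of the sum in (4.2) with $P_i$. Keep only the terms with first index $i$ in the resulting sum of squares. By (4.3), the quantity (4.2) is at least a constant times

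$$a^\kappa\cdot a^{-d}\cdot a'^{-d/2}\cdot\alpha\,a^{d+\iota}a'^d=\alpha\,a^{\kappa+\iota}a'^{d/2}.$$

The choice $a\asymp h$, $a'\asymp h_y$ gives $h^{r+\kappa+\iota-d/2}n^{-1/2}$. The choice $a\asymp n^{-1/d}$, $a'=1$ gives $n^{-(r+\kappa+\iota)/d}$. Together with Step 3, these are the three terms in $\rho(\kappa+\iota)$. The proof of Theorem 7 is complete. ∎

## 5 Examples

Take $r=s=2$, under the assumptions of Section 2. The table lists the exponent $\gamma$ for which the optimal cost is $\varepsilon^{-\gamma+o(1)}$.

| $d$ | 1 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| Expectation or point value | 2/3 | 1 | 6/5 | 4/3 | 3/2 | 8/5 |
| Density in $L^p$, general noise | 4/5 | 4/3 | 12/7 | 2 | 3 | 4 |
| Density in $L^p$, additive noise | 2/3 | 1 | 4/3 | 8/5 | 2 | 8/3 |
| Density in $L^p$, convolution kernels | 2/5 | 2/3 | 6/7 | 1 | 6/5 | 4/3 |

The kernel regularity assumed in [7] is two derivatives in $x$ and $s>2$ derivatives in $y$. For bounded elliptic kernels of this regularity and $d\le3$, Theorem 7 improves the density bound of [7] by a power of $\varepsilon$. It needs neither exponential decay of basis coefficients nor closed formulas for the projections.

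For $d\ge5$, the density costs $\varepsilon^{-d/2+o(1)}$ in $L^2$, for every finite $s$. An additional hypothesis, such as the coefficient decay in [7], is then necessary for any method to approach the cost $\varepsilon^{-2}$.

## 6 Conclusions

For uniformly elliptic McKean–Vlasov SDEs with bounded Hölder kernels and a Hölder initial density with exponential tails, we have found the optimal cost exponents for expectations and for the density in fixed dimension. They are attained by iterating a projection with a branching correction that contracts for every realisation.

The result is asymptotic. The constants are large, the estimated density need not be nonnegative, and we report no numerical experiments. We have not determined the factors $n^{o(1)}$, and for deterministic algorithms we prove only lower bounds. Degenerate noise and unbounded kernels are not covered.
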